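\documentclass{article}
\usepackage{times,hyperref,url}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mat}[1]{{\mathbf{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Is a Larger Sketch Always Better for PCA?\\
Structured versus Unstructured Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large scale PCA is often run on a random projection of the features to $d$
dimensions, with $d$ set as high as memory allows. We ask whether raising $d$
always improves the principal components. For a Gaussian projection it does.
On every data matrix, the expected subspace error and reconstruction error of
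PCA on the projected data are nonincreasing in $d$, and extra passes of a
randomized SVD never increase them. Moreover, a Gaussian projection followed by
PCA is exactly minimax among all sketches of the same width, for every spectrum.
These results follow from an ordering inequality for the
Harish-Chandra--Itzykson--Zuber measure. For hashing the answer is no: adding
buckets can take the explained variance from 99\% of the optimum to 1\%.
\end{abstract}

\section{Introduction}

The top $k$ principal components of a data matrix $\mat{X}\in\R^{n\times p}$
span the leading $k$-dimensional eigenspace of its Gram matrix
$\mat{K}=\mat{X}\mat{X}^\top$. When $p$ is very large, the HPCA algorithm of
Karampatziakis and Mineiro~\cite{KM} replaces $\mat{X}$ by $\mat{X}\mat{H}$,
where $\mat{H}\in\R^{p\times d}$ hashes the features into $d$ buckets. It then
runs two passes of a randomized SVD. Its authors view $d$ as a dial between a
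crude projection to about $k$ dimensions and an accurate computation on all
features, and they advise setting it according to the hardware.

This advice presumes that turning the dial up does no harm. Is that so? Error
bounds such as the one in~\cite{KM} improve with $d$, but the error beneath a
decreasing bound need not decrease. The same question applies to the number of
passes, since further passes converge to the principal components of
$\mat{X}\mat{H}$ and not to those of $\mat{X}$.

The answer separates unstructured from structured randomness. If $\mat{H}$ is
Gaussian, then each added dimension helps the exact PCA of $\mat{X}\mat{H}$,
and each added pass helps the randomized SVD. This holds in expectation for all
$\mat{X}$, $k$ and $d$, with no assumption on the spectrum. The reason is that
PCA of a Gaussian projection is a Bayes rule, whatever the spectrum is. It
follows that no sketch of width $d$, with any post-processing, has a better
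worst case on matrices with a given spectrum. If $\mat{H}$ is a hashing matrix,
both monotonicity statements fail. There is a $2\times3$ matrix on which HPCA
is more accurate with one bucket than with a million. On larger matrices,
adding buckets or passes can lose almost all of the explained variance.

\subsection{Relation to Prior Work}

Guarantees for PCA after a random projection~\cite{KM,CEMMP} and for randomized
SVD~\cite{HMT} are upper bounds, and do not compare the actual errors at two
sketch sizes. Yang et al.~\cite{YLDW} compare projections asymptotically in a
spiked model. They observe that crowded buckets can dominate the eigenvectors
of hashed data, which is the mechanism of our second example.

PCA of a Gaussian projection is the same as PCA of $d$ samples from
$\N(0,\mat{K})$. In that setting PCA is known to be optimal up to constant
factors for various classes of spectra~\cite{CMW,RW,Wahl}. The lower bounds of
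Wahl~\cite{Wahl} use invariance under rotations, as we do. We obtain equality,
for every spectrum and sample size. Whether learning curves are monotone was
asked in~\cite{VML}, and for well-specified maximum likelihood in~\cite{VL}.
Sellke and Yin~\cite{SY} proved monotonicity of the Kullback--Leibler risk of
the Gaussian covariance estimate. That risk has a closed form and does not
depend on the covariance, whereas the risk of PCA depends on the whole spectrum.

It is standard that Bayes rules improve on average with more data~\cite{VL},
and that a uniform prior on rotations leads to the best equivariant rule
(see~\cite{YXWB} for covariance estimation). What has to be proved is that this
rule is PCA. For that, the posterior mean of $\mat{K}$, or of its top
eigenprojector, must rank the sample eigenvectors in the same order as the
sample does. The corresponding fact for $\mat{K}^{-1}$ is elementary, and it is
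the case relevant to Stein's loss~\cite{ST}. For $\mat{K}$ itself, Bun,
Bouchaud and Potters~\cite{BBP} argue heuristically that optimal eigenvalue
shrinkage~\cite{LP} should preserve order. We prove the ordering for every
monotone function of $\mat{K}$, a statement we have not found in the literature.
The proof combines the eigenvector flow of Bourgade and Yau~\cite{BY} with the
classical criterion for a Markov chain to be stochastically monotone~\cite{KK}.

\section{The Algorithm}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mat{K}$ and let $r$
be its rank. We assume throughout that $1\le k\le\min\{r,d\}$. We consider two
kinds of projection. A \emph{Gaussian} $\mat{H}$ has independent $\N(0,1)$
entries. A \emph{hashing} matrix~\cite{Weinberger} has
$H_{ij}=\xi(i)1_{h(i)=j}$, where the buckets $h(i)\in\{1,\dots,d\}$ and the
signs $\xi(i)\in\{\pm1\}$ are independent and uniform.

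\begin{algorithm}[t]
\caption{PCA of a projection with $q$ passes}
\label{alg}
\begin{algorithmic}[1]
\Function{ProjectedPCA}{$\mat{X}_{n\times p},\mat{H}_{p\times d},k,q$}
\State $\mat{Y}\leftarrow\mat{X}\mat{H}$
\If{$q=\infty$}
\State \Return the projector onto the top $k$ eigenvectors of $\mat{Y}\mat{Y}^\top$
\EndIf
\State Draw $\mat{\Omega}\in\R^{d\times k}$ with independent $\N(0,1)$ entries
\State \Return the projector onto the range of $(\mat{Y}\mat{Y}^\top)^q\mat{Y}\mat{\Omega}$
\EndFunction
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} describes the span of the computed components by its
orthogonal projector $\mat{P}$. The loadings found by HPCA span the range of
$(\mat{Y}^\top\mat{Y})^2\mat{\Omega}$, so HPCA is the case $q=2$ with hashing.
The case $q=\infty$ is exact PCA of the projected data, which is the object
of the error analysis in~\cite{KM}.

We evaluate the output against the original data. For a nondecreasing function
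$f:[0,\infty)\to\R$, define the \emph{score}
\[
S_f(d,q)=\E\tr\big(f(\mat{K})\mat{P}\big).
\]
Two choices of $f$ give the usual measures of accuracy. For $f(\lambda)=\lambda$
the trace is the explained variance
$\|\mat{P}\mat{X}\|_F^2=\|\mat{X}\|_F^2-\|\mat{X}-\mat{P}\mat{X}\|_F^2$.
If $\lambda_k>\lambda_{k+1}$ and $f(\lambda)=1_{\lambda\ge\lambda_k}$, the trace
is $k-\|\sin\mat{\Phi}\|_F^2$, where $\mat{\Phi}$ holds the canonical angles
between the computed and the true principal subspaces.

\subsection{Analysis}

With a Gaussian $\mat{H}$, the score depends on $\mat{X}$ only through the
eigenvalues of $\mat{K}$. We may therefore pretend that the eigenvectors are
uniformly random. The best possible output is then the top eigenspace of
$\E[f(\mat{K})\mid\mat{Y}]$. We will show that this is the top eigenspace of
$\mat{Y}\mat{Y}^\top$. Ignoring the last column of $\mat{Y}$ is just another way
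of choosing an output, so it cannot do better.

\begin{thm}[Monotonicity]\label{thm:mono}
Let $\mat{H}$ be Gaussian. For every $\mat{X}$, every nondecreasing $f$ and
every $d\ge k$,
\[
S_f(k,\infty)=S_f(d,0)\le S_f(d,1)\le S_f(d,2)\le\dots\le S_f(d,\infty)\le S_f(d+1,\infty).
\]
The last inequality is strict if $r>k$ and $f(\lambda_1)>f(\lambda_r)$.
\end{thm}

Thus the crude projection to $k$ dimensions is the worst setting of $d$ and
$q$, and nothing is gained by stopping the iteration early.

To compare with other projections, define a \emph{sketching method of width $d$}
as follows. For each $p$ it specifies a random $p\times d$ matrix $\mat{H}$,
independent of the data, and a possibly randomized rule that maps
$(\mat{H},\mat{X}\mat{H})$ to a rank-$k$ orthogonal projector $\mat{P}$. The
method may depend on $f$ and on the eigenvalues $\lambda_j$. Hashing and
subsampled Hadamard or Hartley transforms are all allowed.

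\begin{thm}[Exact Optimality]\label{thm:opt}
Fix $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_k>0$, a nondecreasing
$f$, and $d\ge k$. Let $\mathcal{X}$ be the set of matrices with $n$ rows and
any number of columns whose Gram matrix has these eigenvalues. Every sketching
method of width $d$ satisfies
\[
\inf_{\mat{X}\in\mathcal{X}}\E\tr\big(f(\mat{X}\mat{X}^\top)\mat{P}\big)\le S_f(d,\infty),
\]
where the right side is the score of a Gaussian projection followed by exact
PCA, which is the same for all $\mat{X}\in\mathcal{X}$.
\end{thm}

In other words, a single method that knows neither $f$ nor the spectrum is
optimal for all of them at once. Both theorems rest on the following inequality.

\begin{thm}[Ordering]\label{thm:order}
Let $a,b,c\in\R^r$ have nonincreasing coordinates. Let $\mat{O}$ be a random
orthogonal matrix whose density with respect to Haar measure is proportional to
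$\exp\big(\sum_{i,j}a_ib_jO_{ij}^2\big)$, and put
$\phi_i=\sum_jc_j\,\E O_{ij}^2$. Then $\phi_1\ge\phi_2\ge\dots\ge\phi_r$.
\end{thm}

When $c=b$, the vector $\phi$ is the gradient of the log-partition function,
which is convex and symmetric in $a$, and the ordering is immediate. This
argument does not apply to PCA, where $b_j=-1/(2\lambda_j)$ and
$c_j=f(\lambda_j)$ differ.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The vector $\phi$ is continuous in $(a,b)$. So we may assume
$b_1>\dots>b_r$, and it suffices to treat almost every $a$ with
$a_1>\dots>a_r$. Put $\mat{B}=\diag(b)$ and $\mat{C}=\diag(c)$.

\emph{Step 1: a Brownian motion with the right law.}
Let $\mat{M}_t=\mat{B}+\mat{Z}_t$, where $\mat{Z}_t$ is symmetric and its entries
on and above the diagonal are independent Brownian motions, of variance $2t$ on
the diagonal and $t$ off it. Let $\mu_1(t)\ge\dots\ge\mu_r(t)$ be the
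eigenvalues of $\mat{M}_t$, and let $\mat{O}(t)$ have the corresponding unit
eigenvectors $o_i(t)$ as its rows. The density of $\mat{M}_{1/2}$ is
proportional to
\[
\exp\big(-\tfrac12\tr(\mat{M}-\mat{B})^2\big)\;\propto\;
\exp\Big(-\tfrac12\sum_i\mu_i^2\Big)\exp\Big(\sum_{i,j}\mu_ib_jO_{ij}^2\Big).
\]
Lebesgue measure on symmetric matrices factors into
$\prod_{i<l}|\mu_i-\mu_l|\,d\mu$ and Haar measure. Hence $\mu(1/2)$ has a
positive density on strictly decreasing vectors. Given $\mu(1/2)=a$, the matrix
$\mat{O}(1/2)$ has the law in the theorem, up to the signs of its rows. So for
almost every $a$,
\begin{equation}\label{eq:rep}
\phi_i=\E\big[\,o_i(1/2)^\top\mat{C}\,o_i(1/2)\;\big|\;\mu(1/2)=a\,\big].
\end{equation}

\emph{Step 2: conditioning on the eigenvalue path.}
We use the following result~\cite[Theorem 2.3]{BY}, with time rescaled. The
eigenvalues and eigenvectors of $\mat{M}_t$ can be realized as the unique strong
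solution of
\begin{align*}
d\mu_i&=d\beta_{ii}+\sum_{l\ne i}\frac{dt}{\mu_i-\mu_l},&\mu_i(0)&=b_i,\\
do_i&=\sum_{l\ne i}\frac{o_l\,d\beta_{il}}{\mu_i-\mu_l}
-\frac12\sum_{l\ne i}\frac{o_i\,dt}{(\mu_i-\mu_l)^2},&o_i(0)&=e_i,
\end{align*}
where $(\beta_{il})$ has the same law as $\mat{Z}$. Almost surely the
eigenvalues never collide, and the first equation has a unique strong solution
on its own.

In particular the path $\mu$ is determined by the diagonal motions, so it is
independent of the off-diagonal ones. Condition on this path. The functions
$w_{il}(t)=(\mu_i(t)-\mu_l(t))^{-2}$ are then deterministic and continuous on
$[0,1/2]$. By It\^o's formula,
\[
d(o_i^\top\mat{C}o_i)=\sum_{l\ne i}w_{il}\,(o_l^\top\mat{C}o_l-o_i^\top\mat{C}o_i)\,dt
+2\sum_{l\ne i}\frac{o_i^\top\mat{C}o_l}{\mu_i-\mu_l}\,d\beta_{il}.
\]
The last term is a martingale because its integrands are bounded. Therefore
$y_i(t)=\E[o_i(t)^\top\mat{C}o_i(t)\mid\mu]$ solves
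\begin{equation}\label{eq:ode}
y_i'=\sum_{l\ne i}w_{il}\,(y_l-y_i),\qquad y(0)=c.
\end{equation}
This is the one-particle case of the eigenvector moment flow of~\cite{BY}.

\emph{Step 3: the flow preserves order.}
Let $\delta_m=y_m-y_{m+1}$ for $1\le m<r$. Writing each $y_l-y_i$ as a
telescoping sum turns \eqref{eq:ode} into
\[
y_i'=\sum_{m<i}\delta_m\sum_{l\le m}w_{il}\;-\;\sum_{m\ge i}\delta_m\sum_{l>m}w_{il}.
\]
Subtracting the equations for $i$ and $i+1$ gives $\delta'=\mat{Q}(t)\delta$,
where $\mat{Q}$ is continuous and has off-diagonal entries
\[
Q_{im}=\sum_{l\le m}(w_{il}-w_{i+1,l})\quad(m<i),\qquad
Q_{im}=\sum_{l>m}(w_{i+1,l}-w_{il})\quad(m>i).
\]
Every term is positive. In the first sum $l<i$, so $\mu_l$ is closer to $\mu_i$
than to $\mu_{i+1}$. In the second sum $l>i+1$, so $\mu_l$ is closer to
$\mu_{i+1}$ than to $\mu_i$.

Choose $\kappa$ such that $\mat{Q}(t)+\kappa\mat{I}$ has nonnegative entries on
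$[0,1/2]$. Then $e^{\kappa t}\delta(t)$ solves a linear system with nonnegative
coefficients and starts from $\delta(0)\ge0$. Its Picard iterates are all
nonnegative, so $\delta(1/2)\ge0$. Taking the conditional expectation given
$\mu(1/2)=a$ and using \eqref{eq:rep} completes the proof.
\end{proof}

\begin{lem}[Posterior Mean]\label{lem:post}
Let $\mat{K}=\mat{U}\mat{\Lambda}\mat{U}^\top$, where
$\mat{\Lambda}=\diag(\lambda_1,\dots,\lambda_r)$ is positive definite and
$\mat{U}$ is a Haar orthogonal $r\times r$ matrix. Given $\mat{U}$, let the $d$
columns of $\mat{Y}$ be independent $\N(0,\mat{K})$ vectors. Let
$\tilde u_1,\dots,\tilde u_r$ be an orthonormal eigenbasis of
$\mat{Y}\mat{Y}^\top$, with eigenvalues $\ell_1\ge\dots\ge\ell_r$. For
nondecreasing $f$,
\[
\E[f(\mat{K})\mid\mat{Y}]=\sum_{i=1}^r\phi_i\,\tilde u_i\tilde u_i^\top,
\qquad \phi_1\ge\dots\ge\phi_r\ge f(\lambda_r),
\]
where $\phi$ depends only on $\ell$. If $k\le d$, $k<r$ and
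$f(\lambda_1)>f(\lambda_r)$, then $\phi_k>\phi_{k+1}$ almost surely.
\end{lem}

\begin{proof}
Let $u_j$ be the columns of $\mat{U}$ and put $O_{ij}=\tilde u_i^\top u_j$.
Since $\det\mat{K}$ is fixed, the posterior density of $\mat{O}$ is
proportional to
\[
\exp\big(-\tfrac12\tr(\mat{K}^{-1}\mat{Y}\mat{Y}^\top)\big)
=\exp\Big(\sum_{i,j}\ell_ib_jO_{ij}^2\Big),\qquad b_j=-\frac1{2\lambda_j}.
\]
Both $b_j$ and $c_j=f(\lambda_j)$ are nonincreasing in $j$. We have
$\tilde u_i^\top f(\mat{K})\tilde u_{i'}=\sum_jc_jO_{ij}O_{i'j}$. For $i\ne i'$
its posterior mean is zero, because negating a row of $\mat{O}$ preserves the
density. For $i=i'$ its posterior mean is the $\phi_i$ of
Theorem~\ref{thm:order} with $a=\ell$, which is an average of the $c_j$. This
proves the first claim.

For the second, note that $\phi_k-\phi_{k+1}$ is a positive multiple of
$g(\ell)$, where
\[
g(a)=\int\sum_jc_j\,(O_{kj}^2-O_{k+1,j}^2)\,
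\exp\Big(\sum_{i,j'}a_ib_{j'}O_{ij'}^2\Big)\,d\mat{O}
\]
is real analytic on $\R^r$. Under Haar measure,
\[
\E O_{11}^4=\frac3{r(r+2)},\quad
\E O_{11}^2O_{12}^2=\E O_{11}^2O_{21}^2=\frac1{r(r+2)},\quad
\E O_{11}^2O_{22}^2=\frac{r+1}{(r-1)r(r+2)}.
\]
These moments give
\[
\frac{\partial g}{\partial a_k}(0)=\frac{2}{(r-1)r(r+2)}\sum_{j<j'}(b_j-b_{j'})(c_j-c_{j'}),
\]
which is positive because of the term $(j,j')=(1,r)$. Let
$m=\min\{r,d\}\ge k$. The restriction of $g$ to vectors that vanish beyond
coordinate $m$ is thus a nonzero analytic function, and its zero set has
measure zero. Since $(\ell_1,\dots,\ell_m)$ has a density and the other $\ell_i$
are zero, $g(\ell)\ne0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
The columns of $\mat{X}\mat{H}$ are independent $\N(0,\mat{K})$ vectors. They
lie in the range of $\mat{K}$, as does the output, so we may work in that range
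and assume $n=r$. Conjugating $\mat{K}$ by an orthogonal matrix conjugates the
law of $\mat{P}$ in the same way and leaves the score unchanged. We may
therefore draw $\mat{K}$ as in Lemma~\ref{lem:post}. For any rank-$k$ projector
$\mat{P}$ computed from $\mat{Y}$ and independent randomness,
\begin{equation}\label{eq:bayes}
\E\tr\big(f(\mat{K})\mat{P}\big)=\E\sum_{i=1}^r\phi_i\,\tilde u_i^\top\mat{P}\tilde u_i
\;\le\;\E\sum_{i=1}^k\phi_i=S_f(d,\infty).
\end{equation}
The inequality holds because the weights $\tilde u_i^\top\mat{P}\tilde u_i$ lie
in $[0,1]$ and sum to $k$, while $\phi$ is nonincreasing. In particular
$S_f(d,q)\le S_f(d,\infty)$ for every $q$.

\emph{Dimensions.} Apply \eqref{eq:bayes} to a matrix $[\mat{Y}\;y]$ with $d+1$
columns, taking for $\mat{P}$ the exact PCA of its first $d$ columns $\mat{Y}$.
This gives $S_f(d,\infty)\le S_f(d+1,\infty)$. Suppose that equality holds
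although $r>k$ and $f(\lambda_1)>f(\lambda_r)$. Since $\phi_k>\phi_{k+1}$, the
projector $\mat{P}$ must almost surely also be the exact PCA of $[\mat{Y}\;y]$.
Its range is then invariant under both $\mat{Y}\mat{Y}^\top$ and
$\mat{Y}\mat{Y}^\top+yy^\top$, so $y$ lies in this range or is orthogonal to it.
Given $\mat{K}$ and $\mat{Y}$, that event has probability zero, a contradiction.

\emph{Passes.} Let $m=\min\{r,d\}$, $\alpha_i=\frac12\log\ell_i$ and
$\mat{A}=\diag(\alpha_1,\dots,\alpha_m)$. In the basis
$\tilde u_1,\dots,\tilde u_m$, the matrix
$(\mat{Y}\mat{Y}^\top)^q\mat{Y}\mat{\Omega}$ equals $e^{(2q+1)\mat{A}}\mat{G}$,
where $\mat{G}\in\R^{m\times k}$ does not depend on $q$ and almost surely has
rank $k$. The projector $\mat{P}(s)$ onto the range of $e^{s\mat{A}}\mat{G}$
follows the double bracket flow~\cite{Brockett}
\[
\mat{P}'=\mat{A}\mat{P}+\mat{P}\mat{A}-2\mat{P}\mat{A}\mat{P}.
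\]
Using $P_{ii}=\sum_jP_{ij}^2$, we get
\[
\frac{d}{ds}\sum_i\phi_iP_{ii}=2\sum_{i,j}\phi_i(\alpha_i-\alpha_j)P_{ij}^2
=\sum_{i,j}(\phi_i-\phi_j)(\alpha_i-\alpha_j)P_{ij}^2\;\ge\;0,
\]
since $\phi$ and $\alpha$ are both nonincreasing. The first equality in
\eqref{eq:bayes} now yields $S_f(d,q)\le S_f(d,q+1)$.

\emph{No passes.} Given $\mat{\Omega}$, the matrix $\mat{H}\mat{\Omega}$ has the
law of $\mat{H}_0(\mat{\Omega}^\top\mat{\Omega})^{1/2}$, where $\mat{H}_0$ is a
$p\times k$ Gaussian matrix. The range of $\mat{X}\mat{H}\mat{\Omega}$ is
therefore distributed as that of $\mat{X}\mat{H}_0$, and
$S_f(d,0)=S_f(k,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\mat{\Lambda}$ hold the $r$ positive eigenvalues and take $p>r+d$. Let the
first $r$ rows of $\mat{X}$ be $\mat{U}\mat{\Lambda}^{1/2}\mat{V}^\top$ and let
the others be zero. Here $\mat{U}$ is Haar orthogonal, and $\mat{V}$ is an
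independent uniformly random $p\times r$ matrix with orthonormal columns. Then
$\mat{X}\in\mathcal{X}$.

Condition on $\mat{H}$ and on the internal randomness of the method. Choose a
$p\times d$ matrix $\mat{R}$ with orthonormal columns whose range contains that
of $\mat{H}$. Since $\mat{X}\mat{H}=(\mat{X}\mat{R})(\mat{R}^\top\mat{H})$, the
output is a function of $\mat{Y}=\mat{U}\mat{\Lambda}^{1/2}\mat{Z}$, where
$\mat{Z}=\sqrt p\,\mat{V}^\top\mat{R}$. The matrix $\mat{Z}$ is independent of
$\mat{U}$, and it is distributed as $\sqrt p$ times an $r\times d$ corner of a
Haar orthogonal $p\times p$ matrix. For fixed $r$ and $d$, this law converges in
total variation to that of a standard Gaussian matrix as
$p\to\infty$~\cite{DEL}. The trace in the score is bounded by
$k\max_j|f(\lambda_j)|$. Replacing $\mat{Z}$ by a Gaussian matrix thus changes
its expectation by $o(1)$, uniformly in $\mat{H}$ and in the rule.

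After this replacement, Lemma~\ref{lem:post} shows that
$\E[f(\mat{X}\mat{X}^\top)\mid\mat{Y}]$ has eigenvalues
$\phi_1\ge\dots\ge\phi_r$, followed by $n-r$ copies of $f(0)\le\phi_r$. As in
\eqref{eq:bayes}, the average score is at most $S_f(d,\infty)+o(1)$. The infimum
over $\mathcal{X}$ is at most this average, and we let $p\to\infty$.
\end{proof}

The same arguments apply to PCA as a statistical estimator.

\begin{cor}[Gaussian Samples]\label{cor}
Consider $d$ independent samples from $\N(0,\mat{K})$, for a fixed $\mat{K}$ of
rank $r\ge k$, and a nondecreasing $f$. The score of the top $k$ sample
eigenvectors is nondecreasing in $d\ge k$, and no orthogonally equivariant
estimator of a $k$-dimensional subspace has a larger score. Furthermore, the
oracle shrinkage values $\E[\tilde u_i^\top\mat{K}\tilde u_i\mid\ell]$ are
nonincreasing in $i\le\min\{r,d\}$.
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:mono}. The score of an equivariant estimator
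is unchanged when $\mat{K}$ is randomly rotated within its range, so the
preceding proof bounds it by $S_f(d,\infty)$. That rotation also preserves the
joint law of $\ell$ and $\tilde u_i^\top\mat{K}\tilde u_i$. Hence the oracle
values are the $\phi_i$ of Lemma~\ref{lem:post} for $f(\lambda)=\lambda$.
\end{proof}

\section{Examples}

We now turn to hashing, with two matrices on which the error can be worked out
by hand. Their columns are not centered, but this is immaterial. Multiplying
$\mat{X}$ on the left by an isometry from $\R^n$ onto the mean-zero vectors of
$\R^{n+1}$ centers the columns and changes none of the quantities below.

\begin{thm}[More Buckets Can Hurt]\label{thm:hash}
Let $\mat{H}$ be a hashing matrix.
\begin{enumerate}
\item[(a)] Let $k=1$ and
$\mat{X}=\left(\begin{smallmatrix}3&0&0\\0&2&2\end{smallmatrix}\right)$.
With one bucket, $\E\sin^2\Phi=0.32$ for every $q$. For exact PCA with two
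buckets, $\E\sin^2\Phi>0.43$. For HPCA with $d$ buckets,
$\E\sin^2\Phi>0.426-3/d$.
\item[(b)] Let $\rho(d,q)=\E\|\mat{P}\mat{X}\|_F^2/(\lambda_1+\dots+\lambda_k)$
be the fraction of the optimal variance that is explained. For all $d_0\ge k$
and $0<\epsilon<1$ there are a matrix $\mat{X}$ and a number $d>d_0$ such that
\[
\rho(d_0,q)\ge1-\epsilon\ \text{ for all }q,\qquad
\rho(d,0)\ge1-\epsilon,\qquad \rho(d,\infty)\le\epsilon.
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Here $\mat{K}=\diag(9,8)$. With one bucket, $\mat{Y}$ is $(\pm3,0)^\top$ or
$(\pm3,\pm4)^\top$, each with probability $1/2$. The mean error is
$\frac12\cdot\frac{16}{25}=0.32$.

With two buckets there are three cases. With probability $1/4$ all features
collide, and the mean error is $0.32$. With probability $1/4$ only the last two
collide. Then $\mat{Y}\mat{Y}^\top$ is equally likely to be $\diag(9,0)$ or
$\diag(9,16)$, and the mean error is $1/2$. Otherwise
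$\mat{Y}\mat{Y}^\top=\left(\begin{smallmatrix}9&\pm6\\\pm6&8\end{smallmatrix}\right)$,
and the error is $\frac12(1-1/\sqrt{145})>0.458$. The total exceeds
$0.08+0.125+0.229=0.434$.

With $d$ buckets, there is no collision with probability at least $1-3/d$. In
that case $\mat{H}\mat{H}^\top=\mat{I}$, and HPCA returns the direction of
$(9^{5/2}g_1,\,8^{5/2}g_2)$ for independent standard Gaussians $g_1,g_2$.
Integrating over the angle of $(g_1,g_2)$ gives
$\E[t^2g_2^2/(s^2g_1^2+t^2g_2^2)]=t/(s+t)$ for $s,t>0$. The mean error is
therefore $8^{5/2}/(8^{5/2}+9^{5/2})>0.426$.
\end{proof}

The second example has strong directions, each spread over many features, and
weak directions, each carried by a single feature. With few buckets the strong
directions dominate every bucket. With many buckets, a few buckets receive
enough weak features to outweigh everything else.

\begin{proof}[Proof of (b)]
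Put $\eta=\epsilon/(4d_0)$. Let $\mat{X}$ be block diagonal with two blocks of
$d$ rows each. In the first block, each row has its own $N$ features, all equal
to $N^{-1/2}$. The second block is $\sqrt\eta\,\mat{I}_d$. Thus
$\mat{K}=\diag(\mat{I}_d,\eta\mat{I}_d)$. If $\mat{P}$ has rank $k$ and
$\mat{\Pi}$ projects onto the second block, then
\begin{equation}\label{eq:theta}
1-\theta\le\frac{\|\mat{P}\mat{X}\|_F^2}{k}\le1-\theta+\eta,
\qquad\text{where }\theta=\frac{\tr(\mat{\Pi}\mat{P})}{k}.
\end{equation}

Hash into $t\in\{d_0,d\}$ buckets, and let $\mat{Y}_1$ and $\mat{Y}_2$ be the two
blocks of $\mat{Y}$, which are independent. We always have
$\|\mat{Y}_2\|_F^2=\eta d$. As $N\to\infty$, the central limit theorem shows
that $\mat{Y}_1$ converges in law to $\mat{G}/\sqrt t$, where $\mat{G}$ is a
$d\times t$ standard Gaussian matrix. Fix an integer $L\ge5/\eta^2$ and consider
three events:
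\begin{itemize}
\item[$E_1$:] for $t=d_0$, $\sigma_{\min}(\mat{Y}_1)^2>d/(2d_0)$;
\item[$E_2$:] for $t=d$, $\sigma_{\min}(\mat{Y}_1\mat{\Omega})^2>d/2$;
\item[$E_3$:] for $t=d$, $\|\mat{Y}_1\|_2^2<5$, and at least $k$ buckets each
receive $L$ or more features of the second block.
\end{itemize}
With $\mat{G}/\sqrt t$ in place of $\mat{Y}_1$, each event has probability
tending to one as $d\to\infty$. For $E_1$ this is the law of large numbers. The
same holds for $E_2$, because the rows of $\mat{G}\mat{\Omega}/\sqrt d$ are
independent $\N(0,\mat{\Omega}^\top\mat{\Omega}/d)$ vectors given
$\mat{\Omega}$, and $\mat{\Omega}^\top\mat{\Omega}/d\to\mat{I}_k$. For $E_3$,
we have $\|\mat{G}\|_2/\sqrt d\to2$ in probability, and the fraction of buckets
with $L$ or more features tends in probability to
$\Pr(\mathrm{Poisson}(1)\ge L)>0$. The conditions on $\mat{Y}_1$ are open. So by
taking first $d$ and then $N$ large, we can ensure that each event has
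probability at least $1-\epsilon/2$.

On $E_1$, the matrix $\mat{Y}$ has full column rank, so for every $q$ the output
is almost surely a $k$-dimensional subspace of its range. Each unit vector
$\mat{Y}v$ satisfies
\[
\|\mat{Y}_2v\|^2\le\eta d\,\|v\|^2\le2\eta d_0\|\mat{Y}_1v\|^2\le\epsilon/2.
\]
Hence $\theta\le\epsilon/2$, and \eqref{eq:theta} gives
$\rho(d_0,q)\ge1-\epsilon$.

On $E_2$ with $q=0$, the output is the range of $\mat{Y}\mat{\Omega}$, and
\[
k\theta=\big\|\mat{Y}_2\mat{\Omega}(\mat{\Omega}^\top\mat{Y}^\top\mat{Y}\mat{\Omega})^{-1/2}\big\|_F^2
\le\frac2d\,\|\mat{Y}_2\mat{\Omega}\|_F^2.
\]
Since $\E\|\mat{Y}_2\mat{\Omega}\|_F^2=k\eta d$, we get
$\E[\theta1_{E_2}]\le2\eta\le\epsilon/2$, and so $\rho(d,0)\ge1-\epsilon$.

Finally, $\mat{Y}_2^\top\mat{Y}_2$ is diagonal, and its entries are $\eta$ times
the numbers of second-block features in the buckets. On $E_3$ this gives
$\sigma_k(\mat{Y})^2\ge\sigma_k(\mat{Y}_2)^2\ge\eta L$. Each of the top $k$ left
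singular vectors has the form $\mat{Y}v/\sigma$ with $\|v\|=1$ and
$\sigma^2\ge\eta L$. Its squared norm on the first block is at most
$5/(\eta L)\le\eta$. Thus $1-\theta\le\eta$ for $q=\infty$, and
\eqref{eq:theta} gives $\rho(d,\infty)\le2\eta+\epsilon/2\le\epsilon$.
\end{proof}

\section{Conclusion}

With a Gaussian projection, more dimensions never hurt exact PCA in
expectation, more passes never hurt the randomized SVD, and no sketch of the
same width has a better worst case for any spectrum. With hashing, either
increase can lose nearly all of the explained variance, so the largest table
that fits in memory need not be the most accurate one. Two questions remain
open. For Gaussian projections we proved monotonicity in $d$ only for the exact
decomposition, and we do not know whether $S_f(d,q)\le S_f(d+1,q)$ for a fixed
finite $q\ge1$. We also do not know whether subsampled Hadamard or Hartley
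transforms are monotone.

\subsubsection*{References}
\begingroup
\renewcommand{\section}[2]{}%
\endgroup

\end{document}
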